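# An exact step size criterion for stochastic approximations under a locally subgeometric Markov dynamic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the almost sure convergence of the recursion
$$\theta_{n+1}=\theta_n+\Delta_{n+1}H_{\theta_n}(X_{n+1}),\qquad X_{n+1}\sim P_{\theta_n}(X_n,\cdot),$$
stabilized by adaptive truncations. Suppose that the kernels satisfy a drift condition with rate $\phi(V)$ and that $|H_\theta|$ is of order at most $\psi(V)$. We prove convergence when $\sum_n1/\Psi(c/\Delta_n)<\infty$ for all $c>0$, where $\Psi$ is the inverse of $v\mapsto\int_1^v\psi/\phi$. Under a mild side condition, this criterion is also necessary for convergence over the whole class. The dependence on $\theta$ need only be continuous. The drift need only hold near each parameter value, with a function $V$ that may change from one neighbourhood to another. In that case the only obstruction is the escape of $X_n$ to infinity, and we give simple conditions that exclude it. As an example, consider the truncated adaptive Metropolis algorithm with steps $n^{-\gamma}$ and a Student target with $\nu>2$ degrees of freedom. In every dimension, its critical exponent is $\gamma=4/(\nu+2)$.

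**MSC 2020 subject classifications:** Primary 62L20, 60J05; secondary 65C05.

**Keywords and phrases:** Stochastic approximation, Markovian dynamic, subgeometric drift, adaptive Metropolis algorithm.

## 1. Introduction

Many estimation problems reduce to an equation $h(\theta)=0$ in which $h$ is an expectation that cannot be computed. The method of Robbins and Monro [19] solves it by taking small steps along random estimates of $h$. Often $h(\theta)=\pi_\theta(H_\theta)$, where $\pi_\theta$ is accessible only as the invariant law of a Markov kernel $P_\theta$. The method then reads
$$\theta_{n+1}=\theta_n+\Delta_{n+1}H_{\theta_n}(X_{n+1}),\qquad X_{n+1}\sim P_{\theta_n}(X_n,\cdot).\tag{1}$$
Adaptive MCMC samplers and stochastic EM algorithms have this form.

Andrieu, Moulines and Priouret [1] proved that a truncated version of (1) converges when the kernels are geometrically ergodic and Hölder continuous in $\theta$. Later work treats discontinuous fields [11], other ways of obtaining stability [2, 3], and weakly continuous kernels when the iterates are assumed bounded [5]. Lauand and Meyn [17] allow all steps $n^{-\gamma}$, $0<\gamma<1$, under a drift condition stronger than the geometric one. For martingale difference noise with a moment of order $p$, Nguyen, Nguyen, Nguyen and Maguluri [18] show that $\sum\Delta_n^p<\infty$ suffices and that the exponent is sharp.

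Heavy tailed targets typically lead to kernels that are only subgeometrically ergodic. Atchadé and Fort [4, Proposition 2.8] handled sufficiently fast polynomial drifts, for Lipschitz families with a common invariant law. Debavelaere, Durrleman and Allassonnière [7, Theorem 3.1] stated a theorem for general subgeometric drifts. These are the closest results that we know. Both require fast enough ergodicity, quantitative regularity in $\theta$ and square summable steps, and neither has a converse. Both also require one drift function for all the parameters in a compact set. This last requirement already fails for the adaptive Metropolis algorithm on a bivariate Student law (Remark 6.1).

In this paper we remove these four requirements and determine which steps can be used. Theorem 3.1 proves convergence from a local drift condition, continuity in $\theta$ and a series test. Theorem 3.2 shows that the test is necessary. For a drift of order $V^\alpha$ and a field of order $V^\beta$, the test is
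$$\sum_n\Delta_n^{1/(1-\alpha+\beta)}<\infty .$$
We then apply the result to the adaptive Metropolis algorithm. For polynomial tails, [7] treats dimension one and more than four moments. We treat every dimension and more than two moments, and we find the critical step size exponent.

Local drift conditions were introduced, in the geometric case, by Chimisov, Łatuszyński and Roberts (see [6]). They use them for samplers modified to adapt only when the chain is in a given set. Here the algorithm is not modified.

## 2. Stochastic approximation framework

### 2.1. Markovian dynamic

Let $\Theta\subset\mathbb R^{n_\theta}$ be open and let $\mathcal X$ be a measurable space. The kernels $P_\theta(x,\cdot)$ and the field $H_\theta(x)\in\mathbb R^{n_\theta}$ are jointly measurable in $(\theta,x)$. Throughout,
$$1\ge\Delta_1\ge\Delta_2\ge\cdots,\qquad\Delta_n\to0,\qquad t_n:=\Delta_1+\dots+\Delta_n\to\infty .$$
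We keep two hypotheses of [1, 7], with their labels.

**(A2)** Each $P_\theta$ has a unique invariant probability $\pi_\theta$.

Put $h(\theta)=\pi_\theta(H_\theta)$. The integrability of $H_\theta$ will follow from the drift condition.

**(A1)** The field $h$ is continuous. There are a $C^1$ function $w:\Theta\to[0,\infty)$ and numbers $0<M_0<M_1$ such that:

- $F:=-\langle\nabla w,h\rangle\ge0$, and $\mathcal L:=\{F=0\}\subset\{w<M_0\}$;
- $\{w\le M_1\}$ is compact;
- $w(\mathcal L)$ is nowhere dense.

Fix measurable sets $\mathcal X_1\subset\mathcal X_2\subset\cdots$ with union $\mathcal X$, for instance the closed balls in $\mathbb R^d$. A set is *bounded* if it lies in some $\mathcal X_l$. A measurable function $V:\mathcal X\to[1,\infty)$ is *norm-like* if it is bounded on bounded sets and has bounded sublevel sets. We write $X_n\to\infty$ if every bounded set is visited finitely often.

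### 2.2. Truncation process

Let $(\mathcal K_q)_{q\ge0}$ be compact sets with union $\Theta$, such that $\mathcal K_q\subset\operatorname{int}\mathcal K_{q+1}$ and $\mathcal K_0\subset\{w\le M_0\}$. Let $K\subset\mathcal X$ be bounded and let $\Phi:\mathcal X\times\mathbb R^{n_\theta}\to K\times\mathcal K_0$ be measurable. Choose thresholds $\varepsilon_n\in(0,\infty]$.

Start from $(X_0,\theta_0)\in\mathcal X\times\mathcal K_0$ and $\kappa_0=0$. At step $n\ge1$, draw $Y_n\sim P_{\theta_{n-1}}(X_{n-1},\cdot)$ and put
$$H_n=H_{\theta_{n-1}}(Y_n),\qquad\tilde\theta_n=\theta_{n-1}+\Delta_nH_n .$$

- If $\Delta_n|H_n|\le\varepsilon_{n-1}$ and $\tilde\theta_n\in\mathcal K_{\kappa_{n-1}}$, set $(X_n,\theta_n)=(Y_n,\tilde\theta_n)$ and $\kappa_n=\kappa_{n-1}$.
- Otherwise *restart*: set $(X_n,\theta_n)=\Phi(Y_n,\tilde\theta_n)$ and $\kappa_n=\kappa_{n-1}+1$.

This is the algorithm of [7], with the state recorded after each reinitialization. We also allow $\varepsilon_n=\infty$. Let $\mathcal F_n=\sigma(Y_1,\dots,Y_n)$ and
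$$\rho_n=\inf_{k\ge n}\varepsilon_{k-1}/\Delta_k .$$

### 2.3. The previous convergence theorem

We recall the hypotheses of [7, Theorem 3.1], writing $V$ for the function called $V^p$ there. Besides (A1) and (A2), there are a single function $V$, bounded on $K$, and a number $p\ge2$ such that the following holds uniformly on each compact subset of $\Theta$.

(a) The kernels are irreducible and aperiodic, and $P_\theta V\le V-\phi(V)+b1_{\mathcal C}$. Here $\phi$ is increasing, concave and $C^1$, and $\mathcal C$ satisfies a one-step minorization.

(b) For some $s\ge p$, $|H_\theta|\le A\phi(V)^{1/s}$ and $\sum_kr_k^{-1/q}<\infty$. Here $1/q+1/s=1$, $r_k=\phi(G_0^{-1}(k))$ and $G_0(v)=\int_1^vdu/\phi(u)$.

(c) The map $\theta\mapsto H_\theta$ is Hölder in the $V$-norm, and $\theta\mapsto P_\theta$ is Hölder in the $\phi(V)^{1/s}$-norm.

(d) $\varepsilon_n$ decreases to $0$, and $\sum_n[\Delta_n^2+\Delta_n\varepsilon_n^{a}+(\Delta_n/\varepsilon_n)^p]<\infty$ for a certain $a\le1$.

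Two further conditions, (H2-i) and (H3), are imposed. The conclusion is that $d(\theta_n,\mathcal L)\to0$ almost surely.

## 3. Convergence under local subgeometric conditions

A pair $(\phi,\psi)$ of positive continuous functions on $[1,\infty)$ is *admissible* if $\psi$ is non-decreasing, $\phi(v)=O(v)$, and $\chi:=\phi/\psi$ is non-decreasing, concave and $C^1$. Define
$$G(v)=\int_1^v\frac{du}{\chi(u)},\qquad\Psi=G^{-1},\qquad\psi^{-1}(y)=\inf\{v\ge1:\psi(v)>y\},$$
with $\inf\emptyset=\infty$. Our condition on the steps is the following.

**(S)** For every $c>0$,
$$\sum_n\frac1{\Psi(c/\Delta_n)}<\infty\qquad\text{and}\qquad\sum_n\frac1{\psi^{-1}(c\rho_n)}<\infty .$$

The second series concerns only the thresholds. It vanishes when $\varepsilon_n\equiv\infty$.

**(LD)** Every point of $\Theta$ has a neighbourhood $N$ with the following property. There are a norm-like function $V$, an admissible pair $(\phi,\psi)$, a bounded set $\mathcal C$ and constants $a,b,A>0$ such that, for all $\theta\in N$,
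$$P_\theta V\le V-a\,\phi(V)+b1_{\mathcal C},\qquad|H_\theta|\le A\,\psi(V).$$

All these objects may depend on the point, and the different functions $V$ need not be comparable.

**(CO)** One of the following two conditions holds.

(i) For each $\theta$, the set $\mathcal C$ attached to $\theta$ is petite for $P_\theta$. That is, $\sum_ja_jP_\theta^j(x,\cdot)\ge\delta\,\mathfrak m$ for $x\in\mathcal C$, where $\delta>0$ and $(a_j)$ and $\mathfrak m$ are probabilities. Moreover, as $\theta'\to\theta$, uniformly for $x$ in bounded sets,
$$\|P_{\theta'}(x,\cdot)-P_\theta(x,\cdot)\|_{TV}+P_\theta\big(1\wedge|H_{\theta'}-H_\theta|\big)(x)\to0 .$$

(ii) $\mathcal X$ is a metric space with its Borel $\sigma$-field, and the sets $\mathcal X_l$ are compact. The field $H$ is jointly continuous, and $(\theta,x)\mapsto P_\theta(x,\cdot)$ is weakly continuous.

The last hypothesis serves only to exclude the escape of the chain.

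**(NE)** For each $q$, there is a bounded set outside which one of the following holds:

- $P_\theta U\le U$ for all $\theta\in\mathcal K_q$, with a single norm-like function $U$;
- $\langle e,H_\theta\rangle\ge1$ for all $\theta\in\mathcal K_q$, with a single vector $e$.

It is automatic when the drift condition is simultaneous on compact sets, as in [1, 4, 7].

**Theorem 3.1.** *Assume (A1), (A2), (LD) and (CO), and assume that each pair in (LD) satisfies (S). Then, almost surely, $\sup_n\kappa_n<\infty$ and*
$$X_n\to\infty\qquad\text{or}\qquad d(\theta_n,\mathcal L)\to0 .$$
*If (NE) also holds, then $d(\theta_n,\mathcal L)\to0$ almost surely.*

**Theorem 3.2.** *Let $(\phi,\psi)$ be admissible and let $\varepsilon_{n-1}/\Delta_n$ be non-decreasing, possibly infinite. Assume that*
$$\int_1^\infty\frac{dv}{v\phi(v)}<\infty\qquad\text{or}\qquad\inf_nn\Delta_n>0.\tag{2}$$
*If (S) fails, there is a model with $\Theta=\mathbb R^2$ and $\mathcal L=\{0\}$ for which $\mathbb P(\theta_n\to0)=0$. This model satisfies (A1), (A2), (CO) and (NE). It satisfies (LD) with the pair $(\phi,\psi)$ and a single function $V$.*

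Under the side conditions of Theorem 3.2, (S) is therefore necessary and sufficient for convergence of all the models with a given pair. The integral in (2) is finite as soon as $\phi$ grows like $(\log v)^{1+\eta}$ for some $\eta>0$. Proposition 5.1 shows that (NE) cannot be dropped.

**Remark 3.1.** The first series in (S) is explicit in the usual cases.

- If $\phi=v^\alpha$ and $\psi=v^\beta$ with $0\le\beta<\alpha\le1$, then $\Psi(t)\asymp t^{1/(1-\alpha+\beta)}$. The condition is $\sum\Delta_n^{1/(1-\alpha+\beta)}<\infty$.
- If $\phi\asymp v/(\log v)^a$ and $\psi\asymp(\log v)^b$ with $a,b\ge0$, then $\log\Psi(t)\asymp t^{1/(1+a+b)}$. Since the steps are monotone, the condition is $\Delta_n(\log n)^{1+a+b}\to0$.
- If $\Delta_n=1/n$, the substitution $t=G(v)$ turns the condition into $\int_1^\infty\psi(v)/(v\phi(v))\,dv<\infty$.

In the first case, with $\Delta_n=n^{-\gamma}$, the results compare as follows. The truncation scheme of [4] is slightly different from ours.

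| | Drift | Exponents | Regularity in $\theta$ | Steps |
|---|---|---|---|---|
| [4] | simultaneous | $\beta<\alpha-\frac12$ | Lipschitz | requires $\gamma>\frac23$ |
| [7] | simultaneous | $\beta<2\alpha-1$, $\beta\le\frac\alpha2$ | Hölder | requires $\gamma>\frac12$ |
| Theorem 3.1 | local | $\beta<\alpha$ | continuous | $\gamma>1-\alpha+\beta$, optimal |

**Proposition 3.3.** *Suppose that $\varepsilon_{n-1}/\Delta_n$ is eventually non-decreasing, as it is for the usual power sequences. Then conditions (a)–(d) of Section 2.3 imply (LD), (CO), (NE) and (S).*

*Proof.* Take $\mathcal X_l=\{V\le l\}$ and $\psi=\phi^{1/s}$, so that $\chi=\phi^{1/q}$ is concave. By (b), $\int_1^\infty\phi^{-1-1/q}<\infty$. The integrand is monotone, so $\phi(v)^{1+1/q}\ge cv$. Hence $\chi(v)\ge cv^{1/(q+1)}$ and $\Psi(t)\ge ct^{2-1/s}$.

Since $\phi\to\infty$, the set $\mathcal C\cap\{\phi(V)\le2b\}$ is bounded. The drift holds with this set and $a=1/2$, which gives (LD) and (NE). Condition (CO-i) follows from (a), (c) and $P_\theta V\le V+b$.

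By (d) and Hölder's inequality,
$$\sum_n\Delta_n^{2p/(p+1)}=\sum_n(\Delta_n\varepsilon_n)^{p/(p+1)}\big((\Delta_n/\varepsilon_n)^p\big)^{1/(p+1)}<\infty .$$
As $2p/(p+1)\le2-1/p\le2-1/s$, the first series in (S) converges. So does the second, because $\psi^{-1}(y)\ge cy^s$ and $\sum\rho_n^{-p}<\infty$. ∎

**Remark 3.2.** We use none of the lemmas of [7]. The argument there relies on the bound $\sup_n\mathbb EV(X_n)\le CV(x)$ of its Lemma 4.6, which can fail under a subgeometric drift. Consider the chain on $\mathbb N$ that moves from $x\geq1$ to $x-1$, and from $0$ to $j$ with probability proportional to $(1+j)^{-k-2}$, where $k>1$. It satisfies the drift with $V=(1+x)^k$ and $\phi=v^{1-1/k}$. However $\pi(x)\asymp(1+x)^{-k-1}$, so $\pi(V)=\infty$ and $\mathbb EV(X_n)\to\infty$.

## 4. Proof of Theorem 3.1

### 4.1. Sketch of proof

We cut the trajectory into excursions from a bounded set. The sum of $|H_k|$ over an excursion has a bounded $\Psi$-moment (Lemma 4.2). This comes from a concave change of drift function of the type introduced in [8]; see [9] for excursion bounds for a fixed kernel. By (S), the parameter barely moves during late excursions (Lemma 4.3). Each of them therefore takes place within one neighbourhood of (LD), which is why a local drift suffices.

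The central estimate is Lemma 4.4. It shows that the high excursions are negligible collectively, with no loss in (S). It uses a truncated exponential moment in the manner of Fuk and Nagaev [12].

After that, only bounded functions have to be averaged. We do so with bounded approximate solutions of the Poisson equation (Proposition 4.6). Approximate solutions of resolvent type were used in [4]. This gives a noise condition of Kushner–Clark type [16], and we conclude by a Lyapunov argument adapted from [1].

### 4.2. Control of one excursion

Replace $\psi$ by a large multiple of itself, and $\chi$ by a small multiple of $\chi+\chi'(1)$. This changes $\phi$, $\psi$ and $G$ by bounded factors, so it does not affect (S). Concavity gives $v\chi'(v)\le\chi(v)+\chi'(1)$. We may therefore assume, in each neighbourhood, that
$$a=1,\qquad1+|H_\theta|\le\psi(V),\qquad\phi(v)\le v,\qquad\chi(v)/v\text{ is non-increasing}.\tag{3}$$

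Since $\Psi'=\chi\circ\Psi$ and $\Psi(0)=1$, the function $\Psi$ is convex and log-concave. In particular,
$$1+\chi(1)s\le\Psi(s)\le e^{\chi(1)s},\qquad\Psi(s+t)\le\Psi(s)\Psi(t).$$
The function $\Lambda(y)=(\Psi(y)-1)/y$ is non-decreasing. By (S), for all $c>0$,
$$\sum_n\frac{\Delta_n}{\Lambda(c/\Delta_n)}<\infty,\qquad\sum_ne^{-c/\Delta_n}<\infty.\tag{4}$$
As $\sum\Delta_n=\infty$, it follows that $\Lambda\to\infty$. Hence $\chi\to\infty$ and $\phi\to\infty$.

**Lemma 4.1.** *(i) For $s\ge0$, the map $v\mapsto\Psi(G(v)+s)$ is increasing and concave.*

*(ii) There is a constant $C$ such that, if $\Lambda(y)\ge e$ and $0<\lambda\le\log\Lambda(y)/(2y)$, then*
$$e^{\lambda s}\le1+C\lambda\sqrt{s\Psi(s)}\qquad\text{for }0\le s\le y .$$

*Proof.* (i) The derivative equals
$$\frac{\chi(\Psi(G(v)+s))}{\chi(v)}=\exp\int_0^s\chi'\big(\Psi(G(v)+x)\big)\,dx ,$$
which is positive and non-increasing in $v$.

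(ii) Put $\mu=\log\Lambda(y)/y$, so that $\mu y\ge1$. We first show that $\int_0^se^{\mu x}dx\le C^2\Psi(s)$ on $[0,y]$. For $s\le1/\mu$, the integral is at most $es\le e\Psi(s)/\chi(1)$. On $[1/\mu,y]$, the log-concave function $\mu\Psi(s)e^{-\mu s}$ is smallest at an endpoint. Its value at $1/\mu$ is at least $\chi(1)/e$. Its value at $y$ is $\mu\Psi(y)/\Lambda(y)\ge\mu y\ge1$. Thus $e^{\mu s}/\mu\le C^2\Psi(s)$ on this interval, with $C^2=\max(1,e/\chi(1))$.

By the Cauchy–Schwarz inequality,
$$\frac{e^{\lambda s}-1}\lambda\le\int_0^se^{\mu x/2}dx\le C\sqrt{s\Psi(s)}.\qquad∎$$

Fix a compact set $\mathcal K\subset\Theta$. There are finitely many neighbourhoods from (LD), which we call *charts*, and a radius $r>0$ such that every ball $B(\theta,r)$ with $\theta\in\mathcal K$ lies in a chart. We choose this chart measurably in $\theta$. Fix also a bounded set $D$ containing $K$ and the sets $\mathcal C$ of all the charts.

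Call $n$ a *starting time* if $(X_n,\theta_n)\in D\times\mathcal K$. Its *excursion* is the integer interval $(n,\tau_n]$, where
$$\tau_n=\inf\{k>n:\ X_k\in D\ \text{ or }\ |\theta_k-\theta_n|\ge r\}.$$
A restart puts $X_k$ in $D$. Hence, for $n<k<\tau_n$, there is no restart, $X_k=Y_k\notin D$, and $\theta_k$ lies in the chart of $\theta_n$. Distinct excursions are disjoint.

Using the functions of the chart of $\theta_n$, set
$$V_k=V(Y_k),\qquad S_n=\sum_{k=n+1}^{\tau_n}\psi(V_k),\qquad V_n^*=\sup_{n<k\le\tau_n}V_k .$$

**Lemma 4.2.** *There is a constant $C$ such that, on the event that $n$ is a starting time,*
$$\mathbb E[\Psi(S_n)\mid\mathcal F_n]\le C,\qquad\mathbb P(V_n^*\ge R\mid\mathcal F_n)\le C/R\quad(R>0).$$
*In particular, every excursion is almost surely finite.*

*Proof.* We have $\mathbb E[V_{n+1}\mid\mathcal F_n]\le\sup_DV+b$. For $n<k<\tau_n$,
$$1\le\mathbb E[V_{k+1}\mid\mathcal F_k]\le V_k-\phi(V_k).$$
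The second bound is then the maximal inequality for non-negative supermartingales.

For the first, put
$$W_k=\Psi\Big(G(V_k)+\sum_{j=n+1}^{k-1}\psi(V_j)\Big),\qquad k>n .$$
The concavity of $G$ gives $G(v-\phi(v))\le G(v)-\psi(v)$ whenever $v-\phi(v)\ge1$. By Lemma 4.1(i) and Jensen's inequality, $(W_{k\wedge\tau_n})_{k>n}$ is a supermartingale, and $W_{n+1}=V_{n+1}$.

By (3), $\psi(v)\le v/\chi(v)\le G(v)+1/\chi(1)$. Therefore
$$\Psi\Big(\sum_{j=n+1}^{k\wedge\tau_n}\psi(V_j)\Big)\le\Psi(1/\chi(1))\,W_{k\wedge\tau_n}.$$
Take expectations and let $k\to\infty$. Finally, $\tau_n-n\le S_n$. ∎

**Lemma 4.3.** *Almost surely, $\Delta_{n+1}S_n\to0$ along the starting times. Moreover, for all large starting times $n$, we have $X_{\tau_n}\in D$ and $\Delta_k|H_k|\le\varepsilon_{k-1}$ for $n<k\le\tau_n$.*

*Proof.* Within each chart, Lemma 4.2 bounds the probabilities of
$$\{\Delta_{n+1}S_n>c\}\quad\text{and}\quad\{V_n^*\ge\psi^{-1}(\rho_{n+1})\}$$
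by $C/\Psi(c/\Delta_{n+1})$ and $C/\psi^{-1}(\rho_{n+1})$ respectively. By (S) and the Borel–Cantelli lemma, each event occurs finitely often.

Outside the second event, $|H_k|\le\psi(V_k)\le\rho_{n+1}\le\varepsilon_{k-1}/\Delta_k$ throughout the excursion. If $X_{\tau_n}\notin D$, there is no restart at $\tau_n$, so $r\le|\theta_{\tau_n}-\theta_n|\le\Delta_{n+1}S_n$. This is impossible for large $n$. ∎

Let $I_k$ be the indicator that step $k$ belongs to an excursion. It is $\mathcal F_{k-1}$-measurable. Since excursions are finite, Lemma 4.3 gives
$$I_k\Delta_k|H_k|\to0\quad\text{almost surely.}\tag{5}$$

### 4.3. Control of the high excursions

Let $n_l=\min\{n:t_n\ge l\}$, and call $(n_l,n_{l+1}]$ a *block*. Then $t_{n_{l+1}}-t_{n_l}\to1$. Summing (4) block by block and using monotonicity, we obtain
$$\sum_l\frac1{\Lambda(c/\Delta_{n_l})}<\infty\qquad(c>0).\tag{6}$$

For a sequence $(a_k)$, define
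$$[\![a_k]\!]=\limsup_{l\to\infty}\ \max_{n_l\le n<m\le n_{l+1}}\Big|\sum_{k=n+1}^m\Delta_ka_k\Big| .$$
This quantity is subadditive, $[\![1]\!]=1$, and $|a_k|\le b_k$ implies $[\![a_k]\!]\le[\![b_k]\!]$.

It vanishes almost surely for uniformly bounded martingale differences. Indeed, by the maximal Azuma–Hoeffding inequality, the maximum over block $l$ exceeds a fixed positive number with probability at most $Ce^{-c/\Delta_{n_l}}$. This is summable by (4).

**Lemma 4.4.** *For every $\eta>0$ there is a deterministic bounded set $D'$ such that, almost surely,*
$$[\![\,I_k|H_k|1\{Y_k\notin D'\}\,]\!]\le\eta,\qquad[\![\,I_k1\{X_{k-1}\notin D'\}\,]\!]\le\eta .$$

*Proof.* Let $D'$ be the union of $D$ and the sets $\{V<R\}$ of all the charts, with $R$ to be chosen. Put $Z_n=S_n1\{V_n^*\ge R\}$. The excursion starting at $n$ contributes at most $\Delta_{n+1}Z_n$ to either weighted sum.

At most one excursion meeting block $l$ starts before $n_l$, and its contribution tends to $0$ by Lemma 4.3. It is therefore enough to prove the following for one chart and any $\omega>0$: for all large $R$,
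$$\limsup_l{\sum_n}'\Delta_{n+1}Z_n\le3\omega\quad\text{almost surely.}\tag{7}$$
Here $\sum'$ runs over the starting times in $[n_l,n_{l+1})$ that use this chart.

For any $L>0$, Lemma 4.2 gives
$$\mathbb E[Z_n\mid\mathcal F_n]\le L\,\mathbb P(V_n^*\ge R\mid\mathcal F_n)+\mathbb E[S_n1\{S_n>L\}\mid\mathcal F_n]\le\frac{CL}R+\frac C{\Lambda(L)} .$$
Thus $\mathbb E[Z_n\mid\mathcal F_n]\to0$ uniformly as $R\to\infty$.

Put
$$y_n=\omega/\Delta_n,\qquad\hat Z_n=Z_n\wedge y_{n+1},\qquad\lambda=\frac{\log\Lambda(y_{n_l})}{2\omega}.$$
Take $l$ so large that $\Lambda(y_{n_l})\ge e$. For $n\ge n_l$, the monotonicity of $\Lambda$ gives $\lambda\Delta_{n+1}\le\log\Lambda(y_{n+1})/(2y_{n+1})$. By Lemma 4.1(ii), the Cauchy–Schwarz inequality and Lemma 4.2,
$$\mathbb E\big[e^{\lambda\Delta_{n+1}\hat Z_n}\mid\mathcal F_n\big]\le1+C\lambda\Delta_{n+1}\,\mathbb E[Z_n\mid\mathcal F_n]^{1/2}\le e^{\lambda\Delta_{n+1}\omega}.$$
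The last inequality holds once $R$ is large, independently of $l$ and $n$.

Each $\hat Z_n$ is known at the next starting time. Conditioning at the successive starting times shows that $\exp\big(\lambda\sum'\Delta_{n+1}(\hat Z_n-\omega)\big)$ has expectation at most $1$. Hence
$$\mathbb P\Big({\sum_n}'\Delta_{n+1}(\hat Z_n-\omega)>2\omega\Big)\le e^{-2\lambda\omega}=\frac1{\Lambda(\omega/\Delta_{n_l})} .$$
This is summable in $l$ by (6). By Lemma 4.3, $\hat Z_n=Z_n$ for all large starting times. This proves (7). ∎

### 4.4. Averaging

Let $\mathcal G$ be the space of bounded measurable functions under (CO-i), and of bounded continuous functions under (CO-ii). For $B>0$, let $\bar H_\theta(x)$ be the projection of $H_\theta(x)$ on the closed ball of radius $B$, and put $f_\theta=P_\theta\bar H_\theta$.

**Lemma 4.5.** *Let $\theta\in\Theta$ and $g\in\mathcal G$.*

*(i) The functions $P_\theta g$ and $f_\theta$ belong to $\mathcal G$. As $\theta'\to\theta$, we have $P_{\theta'}g\to P_\theta g$ and $f_{\theta'}\to f_\theta$ uniformly on bounded sets.*

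*(ii) $u_m:=m^{-1}\sum_{j=0}^{m-1}P_\theta^jg\to\pi_\theta(g)$ uniformly on bounded sets.*

*(iii) $\sup_{\theta\in\mathcal K}|\pi_\theta(f_\theta)-h(\theta)|\to0$ as $B\to\infty$.*

*Proof.* (i) Under (CO-i), this follows from $|\bar H_{\theta'}-\bar H_\theta|\le2B\wedge|H_{\theta'}-H_\theta|$. Under (CO-ii), the measure $\delta_\theta\otimes P_\theta(x,\cdot)$ is weakly continuous in $(\theta,x)$. So $P_\theta g(x)$ and $f_\theta(x)$ are jointly continuous, and uniformity follows from compactness.

(ii) Drop the index $\theta$, and take $g$ real with $|g|\le1$.

Assume (CO-ii), and let $(x_m)$ be a bounded sequence. The probabilities $m^{-1}\sum_{j<m}P^j(x_m,\cdot)$ give $\phi(V)$ an integral at most $b+V(x_m)/m$, so they are tight. Their limit points are invariant by weak continuity, hence equal to $\pi$. Thus $u_m(x_m)\to\pi(g)$.

Assume (CO-i). We have $|P^ju_m-u_m|\le2\min(1,j/m)$. The mean hitting time of $\mathcal C$ from $x$ is at most $V(x)/\phi(1)$. By optional stopping, $u_m(x)$ lies within
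$$e_m(x):=2\min\big(1,V(x)/(m\phi(1))\big)$$
of the interval $J_m=[\inf_{\mathcal C}u_m,\sup_{\mathcal C}u_m]$.

Let $Q=\sum_ja_jP^j$. Then $\|Qu_m-u_m\|_\infty\to0$. Also $\sup_{\mathcal C}Qe_m\to0$, because $P^jV\le V+jb$. Let $\hat u_m$ be the projection of $u_m$ on $J_m$. It follows that $\sup_{\mathcal C}|Q\hat u_m-u_m|\to0$. By the minorization, the oscillation of $Q\hat u_m$ on $\mathcal C$ is at most $(1-\delta)|J_m|$. Hence $|J_m|\le(1-\delta)|J_m|+o(1)$, and $|J_m|\to0$. Finally, $\pi(g)=\pi(u_m)$ lies within $\pi(e_m)\to0$ of $J_m$.

(iii) By invariance and Jensen's inequality, for every $M$,
$$\pi_\theta\big(V\wedge M-(V-\phi(V)+b)\wedge M\big)\le0 .$$
The integrand is at least $-b$ and tends to $\phi(V)-b$ as $M\to\infty$. Fatou's lemma gives $\pi_\theta(\phi(V))\le b$. For $B\ge\psi(R)$, we deduce
$$\pi_\theta|H_\theta-\bar H_\theta|\le\pi_\theta\big(\psi(V)1\{V>R\}\big)\le b/\chi(R).$$
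There are finitely many charts, and $\chi\to\infty$ in each. ∎

Call an interval $(n,m]$ *regular* if $I_k=1$ and $\theta_{k-1}\in\mathcal K$ for $n<k\le m$, and no restart occurs strictly between $n$ and $m$. Subintervals of a regular interval are regular.

**Proposition 4.6.** *Almost surely, as $n\to\infty$, uniformly over the regular intervals $(n,m]$ with $t_m-t_n\le1$,*
$$\sum_{k=n+1}^m\Delta_k\big(H_k-h(\theta_{k-1})\big)\to0 .$$

*Proof.* Fix $\eta>0$ and take $D'$ from Lemma 4.4. Choose $B$ so large that $\bar H_\theta=H_\theta$ on $D'$ and $|\pi_\theta(f_\theta)-h(\theta)|\le\eta$, for all $\theta\in\mathcal K$. By Lemma 4.4 again, there are bounded sets $D_p$, $p\ge0$, such that almost surely
$$2(p+1)B\,[\![\,I_k1\{X_{k-1}\notin D_p\}\,]\!]\le2^{-p}\eta.\tag{8}$$

*Local construction.* Let $\vartheta\in\mathcal K$. By Lemma 4.5(ii), there is $p=p(\vartheta)\ge1$ such that $u=p^{-1}\sum_{j<p}P_\vartheta^jf_\vartheta$ satisfies $|u-\pi_\vartheta(f_\vartheta)|\le\eta$ on $D_0$. The function
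$$g^\vartheta=\frac1p\sum_{j<p}\sum_{i<j}P_\vartheta^if_\vartheta$$
belongs to $\mathcal G$. It satisfies $|g^\vartheta|\le pB$ and $g^\vartheta-P_\vartheta g^\vartheta=f_\vartheta-u$. Consequently,
$$f_\theta-h(\theta)-g^\vartheta+P_\theta g^\vartheta=\big[f_\theta-f_\vartheta+(P_\theta-P_\vartheta)g^\vartheta\big]+\big[u-\pi_\vartheta(f_\vartheta)\big]+\big[\pi_\vartheta(f_\vartheta)-h(\theta)\big].$$
Use Lemma 4.5(i) and the continuity of $h$. For $\theta$ in a neighbourhood of $\vartheta$, the three brackets are bounded respectively by
$$\eta+2(p+1)B\,1_{D_p^c},\qquad\eta+2B\,1_{D_0^c},\qquad2\eta .$$

*Patching.* Cover $\mathcal K$ by finitely many of these neighbourhoods, centred at points $\vartheta_j$. Take a continuous partition of unity $(\zeta_j)$ subordinate to this cover, and put $g_\theta=\sum_j\zeta_j(\theta)g^{\vartheta_j}$. The map $\theta\mapsto g_\theta$ is bounded and uniformly continuous on $\mathcal K$ for the supremum norm. The residual $e_\theta=f_\theta-h(\theta)-g_\theta+P_\theta g_\theta$ satisfies
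$$|e_\theta|\le4\eta+\sum_{p=0}^{\max_jp(\vartheta_j)}2(p+1)B\,1_{D_p^c}.\tag{9}$$

*Decomposition.* With $\theta=\theta_{k-1}\in\mathcal K$,
$$\begin{aligned}H_k-h(\theta)={}&(H_\theta-\bar H_\theta)(Y_k)+e_\theta(X_{k-1})\\&+\big[(\bar H_\theta+g_\theta)(Y_k)-P_\theta(\bar H_\theta+g_\theta)(X_{k-1})\big]\\&+\big[g_\theta(X_{k-1})-g_\theta(Y_k)\big].\end{aligned}$$
Multiply by the predictable indicator $I_k1\{\theta_{k-1}\in\mathcal K\}$. The first term then has $[\![\cdot]\!]\le\eta$, by the choice of $D'$. The second has $[\![\cdot]\!]\le6\eta$, by (8) and (9). The third is a bounded martingale difference, so it has $[\![\cdot]\!]=0$.

On a regular interval, $X_k=Y_k$ for $n<k<m$. Summation by parts bounds the weighted sum of the fourth terms by
$$3\Delta_{n+1}\sup_{\theta\in\mathcal K}\|g_\theta\|_\infty+\sum_{k=n+1}^{m-1}\Delta_k\|g_{\theta_k}-g_{\theta_{k-1}}\|_\infty .$$
By (5), this tends to $0$ uniformly when $t_m-t_n\le1$.

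For large $n$, such an interval meets at most three blocks. The upper limit of the sums in the statement is therefore at most $21\eta$. Let $\eta\to0$ along a sequence. ∎

### 4.5. Proof of Theorem 3.1

We apply the preceding results to countably many pairs $(\mathcal K,D)$, and work on an event of probability one where they all hold. Below, $o(1)$ tends to $0$ as $n\to\infty$, uniformly over the intervals considered.

*Step 1: decrease of $w$.* Let $(n,m]$ be regular with $t_m-t_n\le1$. Put $z_k=\theta_n+\sum_{j=n+1}^k\Delta_jh(\theta_{j-1})$. Proposition 4.6 gives $|z_k-\tilde\theta_k|=o(1)$ for $n<k\le m$. By (5), for large $n$ all these points lie within $o(1)$ of $\mathcal K$. Since $w$ and $\nabla w$ are uniformly continuous near $\mathcal K$,
$$w(z_k)-w(z_{k-1})=\Delta_k\big(-F(\theta_{k-1})+o(1)\big).$$
Sum over $k$, and cut longer intervals into pieces. For every regular interval with $n$ large, we obtain $\tilde\theta_m\in\Theta$ and
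$$w(\tilde\theta_m)\le w(\theta_n)-\sum_{k=n+1}^m\Delta_kF(\theta_{k-1})+o(1)(1+t_m-t_n).\tag{10}$$

*Step 2: no late upcrossing.* Let $c<c'$ with $[c,c']\cap w(\mathcal L)=\emptyset$. We claim that, for large $n$, no regular interval satisfies $w(\theta_n)\le c$ and $w(\tilde\theta_m)\ge c'$.

Otherwise, pass to a minimal such subinterval, so that $c<w(\theta_k)<c'$ for $n<k<m$. On the compact set $\mathcal K\cap\{c\le w\le c'\}$, we have $F\ge\delta$ for some $\delta>0$. Then (10) gives
$$c'-c\le-\delta(t_m-t_{n+1})+o(1)(1+t_m-t_n),$$
which is impossible for large $n$.

*Step 3: finitely many restarts.* Take $\mathcal K=\{w\le M_1\}$, and suppose that $\kappa_n\to\infty$. Choose a restart time $n$ so large that $\mathcal K\subset\mathcal K_{\kappa_n}$, and that Lemma 4.3 and Step 2, with $[c,c']=[M_0,M_1]$, apply from $n$ on. Then $n$ is a starting time, $w(\theta_n)\le M_0$, and $(n,n+1]$ is regular.

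Suppose that $(n,m]$ is regular. Step 2 gives $\tilde\theta_m\in\mathcal K$, and Lemma 4.3 gives $\Delta_m|H_m|\le\varepsilon_{m-1}$. So there is no restart at $m$. Either the current excursion continues, or it ends with $(X_m,\theta_m)\in D\times\mathcal K$ and a new one starts. In both cases $(n,m+1]$ is regular. By induction there is no restart after $n$, a contradiction.

*Step 4: convergence.* Suppose that $\sup_n\kappa_n=q$ and that $X_n\in\mathcal X_l$ infinitely often. Take $\mathcal K=\mathcal K_q$ and $D\supset\mathcal X_l$. There are infinitely many starting times, and by Lemma 4.3 each late excursion ends at a starting time. Hence all late intervals are regular.

The sequence $w(\theta_n)$ is bounded and $w(\mathcal L)$ is nowhere dense. By Step 2, $w(\theta_n)$ converges.

Suppose that a subsequence of $(\theta_n)$ tends to a point $\theta^*$ with $F(\theta^*)>0$. By Proposition 4.6, $|\theta_k-\theta_n|\le(t_k-t_n)\sup_{\mathcal K}|h|+o(1)$ when $0\le t_k-t_n\le1$. So there is $T>0$ such that, for large $n$ in the subsequence, $F(\theta_k)\ge F(\theta^*)/2$ whenever $0\le t_k-t_n\le T$. By (10), $w$ decreases by at least $TF(\theta^*)/2-o(1)$ over these intervals. This contradicts its convergence. All limit points therefore lie in $\mathcal L$, and $d(\theta_n,\mathcal L)\to0$.

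*Step 5: no escape under (NE).* If $X_n\to\infty$, there are $n$ and $q$ such that, for all $k\ge n$, $\kappa_k=q$ and $X_k$ lies outside the bounded set of (NE). Fix $n$ and $q$.

In the first case of (NE), stop $U(Y_k)$ at the first restart or entrance in that set after time $n$. This gives a non-negative supermartingale, which is almost surely bounded. As $U$ is norm-like, this excludes $X_k\to\infty$. In the second case, $\langle e,\theta_k-\theta_n\rangle\ge t_k-t_n\to\infty$, which contradicts $\theta_k\in\mathcal K_q$. ∎

## 5. Necessity of the conditions

### 5.1. Proof of Theorem 3.2

Rare large shocks are a known obstruction for martingale noise [18]. Here the shocks are long excursions. One coordinate of the parameter serves as a clock that selects their height.

Changing $\chi$ by bounded factors as in Section 4.2, assume that $\phi(v)\le v/2$ and that $\chi(v)/v$ is non-increasing. Let $c>0$ be such that one of the series in (S) diverges. Put
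$$u_n=\Psi(c/\Delta_n)\ \text{ if the first diverges (Case 1)},\qquad u_n=2\psi^{-1}(c\rho_n)\ \text{ otherwise (Case 2)}.$$
The sequence $(u_n)$ is finite and non-decreasing, and $\sum1/u_n=\infty$. For $j\ge1$, set $U_j=\max(2^j,u_{2^{j+3}})$. By Cauchy condensation, $\sum_j2^j/U_j=\infty$.

The *descent* from $U_j$ is the sequence $v_0=U_j$, $v_{i+1}=v_i-\phi(v_i)$, stopped at the first index $L_j$ with $v_{L_j}<2$. Since $v_{i+1}\ge v_i/2$, we have $G(v_i)-G(v_{i+1})\le2\psi(v_i)$. Since $\phi$ is non-decreasing, $G_0(v_i)-G_0(v_{i+1})\ge1$, where $G_0(v)=\int_1^vdu/\phi(u)$. Thus
$$\sum_{i<L_j}\psi(v_i)\ge\tfrac12\big(G(U_j)-G(2)\big),\qquad L_j\le G_0(U_j).\tag{11}$$

If $\inf n\Delta_n>0$, let $\mathcal J$ consist of all $j\ge1$. Otherwise let $\mathcal J=\{j:L_j\le2^{j+2}\}$. In the latter case, (11) and (2) give
$$\sum_{j\notin\mathcal J}\frac{2^j}{U_j}\le\sum_j\frac{2^j}{G_0^{-1}(2^j)}\le2\int_1^\infty\frac{dv}{v\phi(v)}<\infty .$$
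In both cases, $\sum_{j\in\mathcal J}2^j/U_j=\infty$.

*The model.* Let $\mathcal X=\{0\}\cup\{x\in\mathbb R:|x|\ge2\}$ and $V(x)=1\vee|x|$. For $\theta=(s,z)$, and with $A=2/c$, put
$$H_\theta(x)=\big(-s/2,\ -z+A\operatorname{sgn}(x)\,\psi(V(x))\big).$$
Let $s_n=\prod_{k\le n}(1-\Delta_k/2)$. Let $\zeta_j$ be the trapezoidal function that equals $1$ on $[s_{2^{j+1}},s_{2^j}]$ and vanishes outside $(s_{2^{j+2}},s_{2^{j-1}})$. At most three of these functions are non-zero at any point. The kernel is as follows.

- From $0$, for each $j\in\mathcal J$, jump to each of $\pm U_j$ with probability $\zeta_j(s)/(6U_j)$. Stay at $0$ with the remaining probability, which is at least $1/2$.
- From $x\ne0$, move to $x-\operatorname{sgn}(x)\phi(|x|)$ if this point has modulus at least $2$, and to $0$ otherwise.

Take $\mathcal K_q=[-q-1,q+1]^2$, $X_0=0$ and $\theta_0=(1,0)$. At a restart, set $x=0$ and $z=1$, and project $s$ on $[-1,1]$. The first coordinate of $\theta_n$ is then always $s_n$.

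We have $P_\theta V\le V-\phi(V)$ off $0$, and $P_\theta V(0)\le2$. So (LD) and (NE) hold with $\mathcal C=\{0\}$. Since $U_j\ge2^j$, the kernel is continuous in total variation, and (CO-i) holds. The state $0$ is reached from everywhere and has finite mean return time. The invariant law is therefore unique, and it is symmetric. Hence $h(s,z)=(-s/2,-z)$, and (A1) holds with $w=|\theta|^2$, $M_0=2$ and $M_1=3$.

*Failure of convergence.* Work on the event $\{\theta_n\to0\}$. There are finitely many restarts, since each sets $z=1$. Eventually, $|z_n|\le A\psi(1)/2$.

If the chain stayed at $0$ from some time on, the conditional probabilities of a jump would have an infinite sum, because $\sum_{j\in\mathcal J}2^j/U_j=\infty$. By the conditional Borel–Cantelli lemma, there are almost surely infinitely many jumps from $0$. A jump of type $j$ at step $n$ requires $n\le2^{j+2}$, so their types tend to infinity.

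In Case 2, a late jump at step $n$ gives $|H_n|\ge A\psi(U_j)/2>\rho_n=\varepsilon_{n-1}/\Delta_n$. It causes a restart, a contradiction.

In Case 1, during the descent that follows a late jump at step $n$, the coordinate $z$ moves in one direction by at least
$$\frac A2\sum_{i<L_j}\Delta_{n+i}\psi(v_i).$$
If $L_j\le2^{j+2}$, then by (11) this sum is at least $\frac12\Delta_{2^{j+3}}(G(U_j)-G(2))\ge c/2-o(1)$. Otherwise $\inf k\Delta_k>0$, and the sum is at least $2^{j+2}\Delta_{2^{j+3}}\psi(1)\ge\frac12\psi(1)\inf k\Delta_k$. Both bounds contradict $z_n\to0$. ∎

**Remark 5.1.** Lipschitz regularity does not improve the exponent in Remark 3.1. Take $\phi=v^\alpha$, $\psi=v^\beta$ and $\Delta_n=n^{-\gamma}$ with $\gamma\le1-\alpha+\beta<1$. Replace the first coordinate of $H$ by $-s|s|^k/2$, where $k=1/(1-\beta)$, and let $(s_n)$ be the resulting clock. Then $s_n\sim Cn^{-(1-\gamma)/k}$, so $\zeta_j$ has Lipschitz constant $O(2^{j(1-\beta)})$. Since $\psi(U_j)/U_j\le2^{-j(1-\beta)}$, the map $\theta\mapsto P_\theta$ is Lipschitz in the $\psi(V)$-norm. The rest of the proof is unchanged.

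### 5.2. Escape can occur

**Proposition 5.1.** *Let $\Delta_n\log n\to0$ and $\varepsilon_n\equiv\infty$. There is a model satisfying (A1), (A2), (CO), (LD) and (S), with $\phi(v)=v$ and $\psi=1$, in which almost surely $X_n\to\infty$ and $d(\theta_n,\mathcal L)\not\to0$.*

*Proof.* Put $\vartheta_0=0$ and $\vartheta_n=\vartheta_{n-1}+\Delta_n(a_n-\vartheta_{n-1})$. Choose $a_n\in\{0,1\}$ in alternating runs so long that $\liminf\vartheta_n=0$ and $\limsup\vartheta_n=1$.

Take $\mathcal X=\mathbb Z$, $\Theta=\mathbb R$, $\mathcal K_0=[-1,1]$ and $H_\theta(x)=\operatorname{sgn}(x)a_{|x|}-\theta$. With probability $\big(1-4\big||\theta|-\vartheta_{|x|}\big|\big)_+$, the chain moves one unit away from $0$, with a fair sign if $x=0$. Otherwise it jumps to $0$.

Let $N$ be a parameter interval of radius $1/8$. There are infinitely many levels $|x|$ at which the probability above vanishes for all $\theta\in N$. Let $k(x)$ be the first such level that is at least $|x|$. Then $V(x)=2^{2k(x)-|x|}$ is norm-like, and $P_\theta V\le V/2+V(0)$ on $N$. This gives (LD), and (S) follows from Remark 3.1.

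The state $0$ is reached from everywhere, so finite sets are petite and (CO-i) holds. The invariant law is unique and symmetric, so $h(\theta)=-\theta$. Yet from $(X_0,\theta_0)=(0,0)$, induction gives $(X_n,\theta_n)=\pm(n,\vartheta_n)$ for all $n$. ∎

## 6. Example: adaptive random walk Metropolis with polynomial tails

### 6.1. Presentation of the algorithm

Let $\pi$ be a probability density on $\mathbb R^d$. The parameter is $\theta=(\mu,\Gamma)$, with $\mu\in\mathbb R^d$ and $\Gamma$ symmetric positive definite. From $x$, the kernel $P_\theta$ proposes $x+Z$ with $Z\sim\mathcal N(0,\Gamma)$, and accepts with probability $1\wedge\pi(x+Z)/\pi(x)$. The adaptation of Haario, Saksman and Tamminen [14], in the form studied in [1, 7], uses
$$H_\theta(x)=\big(x-\mu,\ (x-\mu)(x-\mu)^T-\Gamma\big).$$

**(E)** The function $\ell=\log\pi$ is $C^2$ on $\mathbb R^d$. For some $\nu>2$, as $|x|\to\infty$,
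$$\langle x,\nabla\ell(x)\rangle\to-(d+\nu),\qquad\nabla\ell(x)=O(|x|^{-1}),\qquad\nabla^2\ell(x)=O(|x|^{-2}).$$

Every multivariate Student law with $\nu$ degrees of freedom satisfies (E). Under (E), $\pi$ has all moments of order less than $\nu$. Let $\theta_\pi=(\mu_\pi,\Gamma_\pi)$ be its mean and covariance.

**Theorem 6.1.** *Assume (E), and let $\Delta_n=n^{-\gamma}$ with $0<\gamma\le1$. Let $\Omega_0$ be the event that there are finitely many restarts and $\theta_n\to\theta_\pi$.*

*(i) If $\gamma>4/(\nu+2)$ and $\varepsilon_n\ge n^{-\gamma/2}$ for $n\geq1$, then $\mathbb P(\Omega_0)=1$.*

*(ii) If $\gamma<4/(\nu+2)$, then $\mathbb P(\Omega_0)=0$, whatever the thresholds.*

### 6.2. The local drift

The next expansion is of the kind used for fixed kernels in [10, 15].

**Lemma 6.2.** *Let $M$ be positive definite, let $r(x)=(1+x^TM^{-1}x)^{1/2}$, and let $u\ne0$. As $|x|\to\infty$, uniformly for $\Gamma$ in compact sets,*
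$$P_\theta r^u-r^u=\frac u2\,r^{u-2}\Big[\operatorname{tr}(\Gamma M^{-1})+(u-2)\frac{x^TM^{-1}\Gamma M^{-1}x}{r^2}+\langle\nabla\ell,\Gamma M^{-1}x\rangle+o(1)\Big].$$
*The bracket equals $u-2-\nu+O(|\Gamma-M|)+o(1)$.*

*Proof.* Put $f=r^u$. The event $|Z|>|x|/2$ contributes less than any power of $1/|x|$. Outside it,
$$1\wedge\frac{\pi(x+Z)}{\pi(x)}=1+\min(0,\langle\nabla\ell,Z\rangle)+O(|Z|^2|x|^{-2}),$$
$$f(x+Z)-f(x)=\langle\nabla f,Z\rangle+\tfrac12Z^T\nabla^2f\,Z+O(|Z|^3|x|^{u-3}).$$
By symmetry, $\mathbb E[\min(0,\langle a,Z\rangle)\langle b,Z\rangle]=\frac12a^T\Gamma b$. Multiplying the two expansions gives
$$P_\theta f-f=\tfrac12\operatorname{tr}(\Gamma\nabla^2f)+\tfrac12\langle\nabla\ell,\Gamma\nabla f\rangle+O(|x|^{u-3}).$$
It remains to insert $\nabla f=ur^{u-2}M^{-1}x$ and its derivative, and to use (E). ∎

**Remark 6.1.** For $d\ge2$, no simultaneous drift condition holds on large compact sets. Take $M=I$ and $u=-1$. Let $\Gamma(x)$ have eigenvalue $1$ in the direction of $x$, and eigenvalue $\lambda$ in the orthogonal directions. The bracket tends to $\lambda(d-1)-2-d-\nu$, which is positive for large $\lambda$.

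For the chain that uses $\Gamma(x)$ at $x$, the process $1/r(X_n)$ is then a supermartingale outside a ball. Started far enough away, this chain avoids any given ball forever with positive probability. This is the mechanism of the elliptic random walks of [13].

Hence no $V\ge1$ satisfies $P_\theta V\le V-c$, with $c>0$, off a bounded set for all $I\le\Gamma\le\lambda I$. Small sets are bounded here, since $P_\theta(x,B)\to0$ as $|x|\to\infty$ for every ball $B$. So condition (a) of Section 2.3 fails.

### 6.3. Proof of Theorem 6.1

*Proof of (i).* Put $\delta=\mu_\pi-\mu$ and $\Sigma=\Gamma_\pi+\delta\delta^T$, so that $h(\theta)=(\delta,\Sigma-\Gamma)$. As in [1], take
$$w=\log\det\Gamma+\operatorname{tr}(\Gamma^{-1}\Sigma)-\log\det\Gamma_\pi-d .$$
This function is non-negative and has compact sublevel sets. Moreover,
$$F=2\delta^T\Gamma^{-1}\delta+\|\Gamma^{-1/2}(\Sigma-\Gamma)\Gamma^{-1/2}\|^2 ,$$
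with the Frobenius norm. So (A1) holds with $\mathcal L=\{\theta_\pi\}$.

The target and proposal densities are positive and continuous. Hence balls are small and (A2) holds. Condition (CO-i) follows from the $L^1$ continuity of the Gaussian density in $\Gamma$, and from the local bound $|H_{\theta'}(y)-H_\theta(y)|\le C|\theta'-\theta|(1+|y|)$.

The trace of the second component of $H_\theta(x)$ is $|x-\mu|^2-\operatorname{tr}\Gamma$. This gives the second form of (NE).

Choose $u$ with $4/\gamma<u<\nu+2$. Near a parameter whose covariance is $M$, Lemma 6.2 gives (LD) with
$$V=r^u,\qquad\phi(v)=v^{1-2/u},\qquad\psi(v)=v^{2/u}.$$
This pair is admissible because $u>4$. Since $\rho_n\ge n^{\gamma/2}$ for $n\ge2$, both series in (S) are dominated by $C\sum n^{-\gamma u/4}<\infty$. Theorem 3.1 applies.

*Proof of (ii).* Choose $u>\nu+2$ and $\eta>0$ with $\gamma(1+\eta)<4/u$, and take $M=\Gamma_\pi$. By Lemma 6.2, there are a compact neighbourhood $N$ of $\theta_\pi$ and a number $R_0>1$ such that, for $\theta\in N$ and $r>R_0$,
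$$P_\theta r^2\le r^2-c,\qquad P_\theta r^u\ge r^u,\qquad P_\theta r^{-1}\le r^{-1}+Cr^{-3}.\tag{12}$$

Fix $n_0$. Let $\Omega_1$ be the event that $\theta_n\in N$ for all $n\ge n_0$ and no restart occurs after $n_0$. It suffices to show that $\mathbb P(\Omega_1)=0$. Modify the chain from the first time one of these conditions fails: ignore the restart, if any, and continue with $P_{\theta_\pi}$. This changes nothing on $\Omega_1$, and (12) now applies at every step after $n_0$.

Let $\sigma_i$ be the successive visits to $\{r\le R_0\}$ after $n_0$. The first inequality in (12) shows that they are finite and that $\mathbb E[\sigma_{i+1}-\sigma_i]\le C$. By Kronecker's lemma, $\sigma_i=o(i^{1+\eta})$ almost surely.

From $\{r\le R_0\}$, the chain enters $\{2R_0\le r\le3R_0\}$ in one step with probability bounded below. From there, let $T$ be the time needed to leave $\{R_0<r<R\}$, and let $r_T$ be the value of $r$ at the exit. Then $\mathbb ET\le C$ uniformly in $R$. The Gaussian tails of the proposal therefore give $\mathbb E[r_T^u1\{r_T>2R\}]\to0$ as $R\to\infty$. Optional stopping with the second inequality in (12) yields
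$$(2R_0)^u\le R_0^u+(2R)^u\,\mathbb P(r_T\ge R)+o(1).$$
So level $R$ is reached before the return with probability at least $cR^{-u}$.

Now start from $r\ge R$, and stop on entering $\{r\le R/4\}$. By the third inequality in (12), the mean of $1/r$ after $\lfloor c_1R^2\rfloor$ steps is at most $2/R$, if $c_1$ is small. With probability at least $1/2$, the chain therefore stays in $\{r>R/4\}$ during these steps.

All these bounds hold conditionally on the past. Apply them between $\sigma_i$ and $\sigma_{i+1}$ with $R_i=i^{1/u}$, so that $\sum R_i^{-u}=\infty$. By the conditional Borel–Cantelli lemma, infinitely many of these intervals contain $\lfloor c_1R_i^2\rfloor$ consecutive steps with $r>R_i/4$. On $\Omega_1$, these steps increase $\operatorname{tr}\Gamma_n$ by at least
$$c\,\Delta_{\sigma_{i+1}}R_i^4\ge c'\,i^{4/u-\gamma(1+\eta)}\to\infty .$$
This contradicts $\theta_n\in N$. ∎

## 7. Conclusion

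For the truncated algorithm, almost sure convergence under a subgeometric drift is governed by the series test (S). The drift may be local, the dependence on the parameter may be merely continuous, and the steps need not be square summable. For the adaptive Metropolis algorithm with polynomial tails, the local formulation is needed from dimension two on, and the test gives the true critical exponent.

Three cases are not settled here. We have not proved necessity when both conditions in (2) fail. When $\varepsilon_{n-1}/\Delta_n$ is not eventually monotone, the second series in (S) is only shown to be sufficient, and the comparison of Proposition 3.3 is not claimed. Finally, Theorem 6.1 leaves open the value $\gamma=4/(\nu+2)$ itself.

## References

[1] Andrieu, C., Moulines, É. and Priouret, P. (2005). Stability of stochastic approximation under verifiable conditions. *SIAM J. Control Optim.* **44** 283–312.

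[2] Andrieu, C., Tadić, V. B. and Vihola, M. (2015). On the stability of some controlled Markov chains and its applications to stochastic approximation with Markovian dynamic. *Ann. Appl. Probab.* **25** 1–45.

[3] Andrieu, C. and Vihola, M. (2014). Markovian stochastic approximation with expanding projections. *Bernoulli* **20** 545–585.

[4] Atchadé, Y. F. and Fort, G. (2012). Limit theorems for some adaptive MCMC algorithms with subgeometric kernels: Part II. *Bernoulli* **18** 975–1001. Statements are quoted from arXiv:0911.0221.

[5] Borkar, V. S. (2006). Stochastic approximation with 'controlled Markov' noise. *Systems Control Lett.* **55** 139–145.

[6] Chimisov, C., Łatuszyński, K. and Roberts, G. O. (2018). Air Markov chain Monte Carlo. arXiv:1801.09309.

[7] Debavelaere, V., Durrleman, S. and Allassonnière, S. (2021). On the convergence of stochastic approximations under a subgeometric ergodic Markov dynamic. *Electron. J. Stat.* **15** 1583–1609.

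[8] Douc, R., Fort, G., Moulines, E. and Soulier, P. (2004). Practical drift conditions for subgeometric rates of convergence. *Ann. Appl. Probab.* **14** 1353–1377.

[9] Douc, R., Guillin, A. and Moulines, E. (2008). Bounds on regeneration times and limit theorems for subgeometric Markov chains. *Ann. Inst. Henri Poincaré Probab. Stat.* **44** 239–257.

[10] Fort, G. and Moulines, E. (2003). Polynomial ergodicity of Markov transition kernels. *Stochastic Process. Appl.* **103** 57–99.

[11] Fort, G., Moulines, E., Schreck, A. and Vihola, M. (2016). Convergence of Markovian stochastic approximation with discontinuous dynamics. *SIAM J. Control Optim.* **54** 866–893.

[12] Fuk, D. Kh. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* **16** 643–660.

[13] Georgiou, N., Menshikov, M. V., Mijatović, A. and Wade, A. R. (2016). Anomalous recurrence properties of many-dimensional zero-drift random walks. *Adv. in Appl. Probab.* **48A** 99–118.

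[14] Haario, H., Saksman, E. and Tamminen, J. (2001). An adaptive Metropolis algorithm. *Bernoulli* **7** 223–242.

[15] Jarner, S. F. and Roberts, G. O. (2007). Convergence of heavy-tailed Monte Carlo Markov chain algorithms. *Scand. J. Stat.* **34** 781–815.

[16] Kushner, H. J. and Yin, G. G. (2003). *Stochastic Approximation and Recursive Algorithms and Applications*. Springer.

[17] Lauand, C. K. and Meyn, S. (2024). Revisiting step-size assumptions in stochastic approximation. arXiv:2405.17834.

[18] Nguyen, H. H., Nguyen, Q., Nguyen, A. D. and Maguluri, S. T. (2026). Almost sure convergence of nonlinear stochastic approximation: an interplay of noise and step size. arXiv:2602.10580.

[19] Robbins, H. and Monro, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* **22** 400–407.
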